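# Optimal pseudo-populations for resampling from finite populations: lower bounds and their attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual pseudo-populations all give a consistent bootstrap under high-entropy sampling, so first-order theory cannot choose among them. This paper solves the problem of the optimal choice for rejective sampling with a positive sampling fraction. Exact local asymptotic minimax bounds are obtained for estimating the design distribution of a Hájek estimator by any method. The optimal rate is $N^{-1/2}$ for smooth functions of means. For quantiles it is $N^{-1/4}$ and, unlike in the i.i.d. case, no smoothing can improve it. A single resampling procedure attains both bounds, constants included. It keeps the sample, fills in the other units by smoothed Pólya urns, and is regenerated at each replication. Procedures that only replicate sample units, including the Horvitz–Thompson, multinomial, calibrated and hot-deck ones, are strictly suboptimal for quantiles.

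## 1. Introduction

A standard way to bootstrap a survey is to expand the sample into an artificial population and to sample again from it. The idea goes back to Gross (1980), and was developed by Booth, Butler and Hall (1994) and Holmberg (1998). Mashreghi, Haziza and Léger (2016) review it.

Conti, Marella, Mecatti and Andreis (2020), henceforth CMMA, gave the method a large sample theory for high-entropy designs. In their theory five pseudo-populations lead to the same limit. It also makes no difference whether one pseudo-population is used throughout (the *conditional* approach) or a new one is drawn for each replication (the *unconditional* approach). Their simulations nevertheless show large differences, and they recommend hot-deck imputation on empirical grounds. This leaves two questions. How accurately can a design distribution be estimated? Which pseudo-population, if any, achieves that accuracy?

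For i.i.d. data much is known. Beran (1982) proved that the bootstrap is asymptotically minimax for smooth statistics. For quantiles its error has order $n^{-1/4}$ (Singh, 1981), and smoothing gives a better rate (Falk and Reiss, 1989; Hall, DiCiccio and Romano, 1989).

For finite populations, second-order accuracy has been studied for particular designs (Booth, Butler and Hall, 1994; Wang, Peng and Kim, 2022). Efficiency theory, from Godambe and Joshi (1965) to Chiba and Morikawa (2026), concerns parameters that are asymptotically population averages. We know of no lower bound for estimating a design distribution, and of no optimality theorem for a pseudo-population.

The present paper provides both.

1. We find the exact minimax constants for smooth functions of means and for quantiles. In the first case an expansion reduces the problem to a bound of Godambe–Joshi type. The second case lies outside that theory, because the design distribution contains a Brownian increment taken at an unknown location.
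2. We give one procedure that attains both constants. It does not depend on the parameter of interest.
3. We show that replication alone is never optimal for quantiles, and we bound its loss explicitly. With inclusion probabilities near $0.2$, the five constructions of CMMA, used conditionally, have at least about four times the optimal mean squared error.

The ingredients of the procedure are not new. Pólya urns come from Bayesian finite population inference (Lo, 1988; Ghosh and Meeden, 1997), their use within imputation classes is close to Rubin and Schenker (1986), and adding noise is the smoothed bootstrap. What is new is that a particular combination of them is an optimal frequentist estimator of the design distribution.

Section 2 sets out the assumptions and Section 3 the lower bounds. Section 4 introduces the optimal procedure, and Section 5 compares it with existing ones. Section 6 concludes. All proofs are in the Appendix.

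## 2. Assumptions and preliminaries

Unit $i$ of a population of size $N$ has study variable $Y_i$, size measure $X_i$ and sample indicator $D_i$.

* **A1.** The pairs $(Y_i,X_i)$ are i.i.d., with $X_i\in[x_-,x_+]\subset(0,\infty)$. Given $X_i=x$, $Y_i$ has a density $p(y|x)$ that is Lipschitz in $(y,x)$. The map $x\mapsto p(\cdot|x)$ is Lipschitz in $L^1$.
* **A2.** The sample size is $n=\lfloor fN\rfloor$. The function $\pi(x)=fx/E X$ takes values in $[2\varepsilon,1-2\varepsilon]$ on $[x_-,x_+]$, for some $\varepsilon>0$.
* **A3.** Given all the $(Y_i,X_i)$, the sample is drawn by the rejective (conditional Poisson) design with inclusion probabilities $\pi_i=nX_i/\sum_jX_j$.

The *data* are all the $X_i$ and $D_i$, and the sampled $Y_i$. Inside expectations, $\pi$ stands for $\pi(X)$.

A *population* $u$ is a list of $N_u$ records $(y_k,x_k)$, with distribution function $F_u$ for the $y_k$. Draw from it a rejective sample of size $n$ with inclusion probabilities $\pi_k\propto x_k$, and form the Hájek estimator
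$$\widehat F_u(y)=\sum_k \frac{D_k}{\pi_k}1\{y_k\le y\}\Big/\sum_k \frac{D_k}{\pi_k}.$$
The *design distribution* $J_u$ is the law of $\sqrt N\{\theta(\widehat F_u)-\theta(F_u)\}$, with $u$ held fixed. For the actual population we write $J_N$.

If some $\pi_k\notin[\varepsilon,1-\varepsilon]$, we put $J_u=\delta_0$. If this happens for the actual population, the sample is drawn by simple random sampling. Whenever a construction below is undefined, the sample itself is used as pseudo-population. All these events have probability $O(N^{-r})$ for every $r$, and do not affect the results.

Two estimation problems are considered.

**(M) Smooth functions of means.** Here $\theta(F)=g(\int h\,dF)$, where $h:\mathbb R\to\mathbb R^d$ is bounded with two bounded derivatives and $g$ is $C^3$. The target is $T_N=\int\varphi\,dJ_N$, where $\varphi$ is a Schwartz function or $\varphi(t)=t^2$. The latter gives the design mean squared error. Put $r_N=N^{1/2}$.

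**(Q) Quantiles.** Here $\theta(F)=\inf\{y:F(y)\ge\alpha\}$, with $0<\alpha<1$. The superpopulation $\alpha$-quantile $q$ has density $\rho=E\,p(q|X)>0$. The target is $T_N=J_N(-\infty,z]$, for a fixed $z\ne0$. Put $r_N=N^{1/4}$.

In both cases $T(u)$ denotes the same functional of $J_u$. An *estimator* $\widehat T$ is any function of the data and of independent randomization.

Let $\mathcal S_L$ be the set of functions $s(y,x)$ that are bounded by $L$, are $L$-Lipschitz, and satisfy $\int s(y,x)p(y|x)\,dy=0$ for all $x$. Let $E_{N,s}$ refer to the conditional density $p(y|x)\{1+N^{-1/2}s(y,x)\}$, the law of $X$ being unchanged. The normalized risk is
$$R_N(\widehat T,s)=r_N^2\,E_{N,s}(\widehat T-T_N)^2 .$$

## 3. Estimating the design distribution: lower bounds

Let $Z$ be standard normal, with distribution function $\Phi$. The Hájek variance of a function $w(y)$ is
$$\mathcal V(w)=\min_\beta E\big[(\pi^{-1}-1)\{w(Y)-\beta\pi\}^2\big].\tag{1}$$

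In case (M), put $m=Eh(Y)$, $\psi(y)=\nabla g(m)^\top(h(y)-m)$ and $\sigma^2=\mathcal V(\psi)$. Let $e(y,x)=\psi(y)-\beta\pi(x)$, with $\beta$ the minimizer in (1). Define
$$\Psi(y,x)=\{\pi(x)^{-1}-1\}e(y,x)^2+\lambda^\top h(y),$$
$$\lambda=2E\big[(\pi^{-1}-1)\,e(Y,X)\{\nabla^2g(m)(h(Y)-m)-\nabla g(m)\}\big].$$
With $\gamma(v)=E\varphi(\sqrt v Z)$, the bound is
$$B_M=\gamma'(\sigma^2)^2\,E\big[(\pi^{-1}-1)\operatorname{Var}(\Psi|X)\big].\tag{2}$$

In case (Q), write $\bar a=E[a(X)p(q|X)]/\rho$ for the mean of $a(X)$ given $Y=q$. Thus $\bar\pi$ is the sampling fraction among units close to the quantile. Put
$$v=\mathcal V(1\{\cdot\le q\}-\alpha),\qquad c=v^{-1/2}\Phi'(\rho z/\sqrt v),$$
$$\tau^2=\rho^{-2}E\big[(\pi^{-1}-1)F(q|X)\{1-F(q|X)\}\big].$$
Both $v$ and $\tau^2$ are positive. The bound is
$$B_Q=c^2\rho\,\{|z|-\bar\pi A\},\qquad A=E\big(|z|-\sqrt2\,\tau|Z|\big)_+ .\tag{3}$$
Let $B$ denote $B_M$ or $B_Q$, according to the case.

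**Proposition 1.** *Under A1–A3, every sequence of estimators satisfies*
$$\lim_{L\to\infty}\ \liminf_{N\to\infty}\ \sup_{s\in\mathcal S_L}R_N(\widehat T,s)\ \ge\ B .$$
*In case (Q), even an estimator that knows the superpopulation law satisfies*
$$\liminf_N R_N(\widehat T,0)\ge c^2\rho(1-\bar\pi)|z|>0.$$

The second statement has no i.i.d. counterpart. It shows that no smoothness assumption, and no parametric model, can improve the rate $N^{-1/4}$.

Formula (3) has a simple reading. The design distribution depends on the number of population values in a window of width $|z|/\sqrt N$ next to the population quantile. The fluctuation of this count contributes $c^2\rho|z|$. A fraction $\bar\pi$ of the values is observed, but the position of the window is known only up to an error of standard deviation $\tau/\sqrt N$. The constant $A$ is the expected overlap of two independent guesses of the window.

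## 4. An optimal resampling procedure

### 4.1 Donor schemes

In a *donor scheme*, each record $k$ of the pseudo-population $u^*$ has a sampled donor $i(k)$ and a size measure $x_k^*\in[x_-,x_+]$. This allocation is generated from the $X_i$ and $D_i$, without looking at the $Y_i$. Let $M_i$ be the number of records with donor $i$, so that $M_i=0$ if $D_i=0$. There are two kinds of scheme.

* In a *replication scheme*, $y_k^*=Y_{i(k)}$.
* In a *smoothed scheme*, each sampled unit keeps one exact record. Every other record has $y^*_k=Y_{i(k)}+bU_k$, where $b=N^{-1/3}$ and the $U_k$ are independent and uniform on $[-1,1]$.

The conditional approach estimates $T_N$ by $\widehat T=T(u^*)$. The unconditional approach uses $\widehat T=E[T(u^*)\mid\text{data}]$.

Let $M'$ be a copy of $M$, conditionally independent of it given the data. The following conditions are required for every $r\ge1$ and every Lipschitz function $a$, whose norm $\|a\|_{\rm Lip}$ includes the supremum.

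* **P1.** $\sup_N N^{-1}\sum_iE M_i^r<\infty$.
* **P2.** $\|N^{-1/2}\sum_i(M_i-1)a(X_i)\|_r\le C_r\|a\|_{\rm Lip}$, and $\|N^{-1/2}\sum_k|x^*_k-X_{i(k)}|\,\|_r\to0$.
* **P3.** For some functions $\mu$ and $\nu$, in probability,
$$N^{-1}\sum_iM_i^2a(X_i)\to E[\mu(X) a(X)],\qquad N^{-1}\sum_iM_iM_i'a(X_i)\to E[\nu(X) a(X)].$$

In the conditional approach we set $M'=M$, and hence $\nu=\mu$.

### 4.2 The smoothed Pólya pseudo-population

Let $\ell=\lceil N^{1/3}\rceil$. Sort the frame by $X_i$ and cut it into consecutive groups of between $\ell$ and $2\ell$ units. One replication consists of the following steps.

* *Step 1.* In each group, start an urn with one ball for each sampled unit.
* *Step 2.* For each unsampled unit $k$ of the group, draw a ball and return it together with a duplicate. If the ball belongs to unit $i$, put $y_k^*=Y_i+bU_k$.
* *Step 3.* Sampled units keep their own $Y_i$, and all units keep their own $X_i$.
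* *Step 4.* Draw one sample from this pseudo-population with the original design, and compute $\sqrt N\{\theta(\widehat F_{u^*})-\theta(F_{u^*})\}$.

All four steps are repeated at each replication. The frame is unchanged, so the inclusion probabilities are never recomputed. As usual, $\widehat T$ denotes the limit for infinitely many replications. Monte Carlo error is negligible when their number grows faster than $r_N^2$.

**Proposition 2.** *Under A1–A3, the smoothed Pólya procedure satisfies, in both cases (M) and (Q) and for every $L$,*
$$\sup_{s\in\mathcal S_L}\big|R_N(\widehat T,s)-B\big|\to0 .$$
*If a single Pólya pseudo-population is used for all replications, the limit is $2B$.*

The same pseudo-populations are thus minimax for all $g$, $h$, $\varphi$, $\alpha$ and $z$ at once.

For quantiles, each step has a role. The exact records retain what the sample knows about the window count. The noise prevents that information from being copied about $1/\pi$ times. The urns give the pseudo-population quantile variance $\tau^2/N$ given the data, so that averaging over pseudo-populations averages over the possible positions of the window with the right weights.

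## 5. Comparing strategies for constructing pseudo-populations

**Proposition 3.** *Assume A1–A3, and let $\widehat T$ come from a replication scheme satisfying P1–P3, in either approach. Then $\nu(X)\ge1/\pi(X)$ almost surely, and the following statements hold.*

*(i) In case (M),*
$$\liminf_N R_N(\widehat T,0)\ge\gamma'(\sigma^2)^2E\big[(\nu(X)-1)\operatorname{Var}(\Psi|X)\big]\ge B_M.$$

*(ii) In case (Q), $\liminf_N R_N(\widehat T,0)>B_Q$.*

*(iii) In case (Q) with the conditional approach, all limit points of $R_N(\widehat T,0)$ lie between $c^2\rho|z|(\bar\mu-1)$ and $c^2\rho|z|(\bar\mu+1)$. In particular they exceed $(\bar\mu-1)B_Q$.*

The five constructions of CMMA are replication schemes. Put $w_i=N\pi_i^{-1}/\sum_jD_j\pi_j^{-1}$.

* The Horvitz–Thompson scheme (HT) rounds the $\pi_i^{-1}$ independently and without bias.
* The multinomial scheme (MUL) makes $N$ independent draws from the sample, with probabilities $w_i/N$.
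* The conditional Poisson scheme (CPP) rounds the $w_i$ without bias by a rejective design.
* The double-calibrated scheme (DCal) projects the CPP counts by least squares onto the constraints $\sum M_i=N$, $\sum M_iX_i=\sum X_i$ and $M_i\ge1$ on the sample. It then rounds as CPP does.
* The hot-deck scheme (HD) gives each unsampled unit the $Y$ value of its nearest sampled neighbour in $X$.

**Proposition 4.** *Assume A1–A3. For DCal assume also that $\operatorname{Var}X>0$ and $\pi(x_+)<1/2$. For HD assume that $X$ has a continuous positive density on $[x_-,x_+]$. Then all five schemes satisfy P1–P3, with the following functions, where $\delta$ is the fractional part of $1/\pi$.*

| Scheme | $\mu-1$ | $\nu-1$, unconditional approach |
|---|---|---|
| HT, CPP, DCal | $\pi^{-1}-1+\pi\delta(1-\delta)$ | $\pi^{-1}-1$ |
| MUL | $\pi^{-1}$ | $\pi^{-1}-1$ |
| HD | $(\pi^{-1}-1)(3+\pi)/2$ | $(\pi^{-1}-1)(3+\pi)/2$ |

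Hence none of the five is optimal for quantiles, in either approach. When $\pi$ is close to $0.2$, the factor $\bar\mu-1$ in Proposition 3(iii) is close to $4$, $5$ and $6.4$ for the three rows. It grows without bound as the inclusion probabilities decrease.

For smooth functions of means, the hot deck has at least $3/2$ times the optimal risk. This is the variance inflation of single-neighbour matching found by Abadie and Imbens (2006).

If $\pi\le0.2$ everywhere, then $\mu_{HD}-\mu_{HT}\ge(1-\pi^2)/(2\pi)-\pi/4>2$. By Proposition 3(iii), the hot deck is then strictly worse than conditional HT for every quantile and every $z\neq0$.

## 6. Conclusions

Pseudo-populations that agree to first order can differ by large factors in how accurately they estimate the design distribution. The best accuracy is achieved by a predictive distribution for the unsampled units that has the right dispersion and is redrawn at each replication.

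The results concern rejective sampling, one auxiliary variable and squared error loss. The Hellinger condition of CMMA alone is too weak to control terms of the orders studied here. In case (M) the design distribution is tested against smooth functions. Parameters that combine several quantiles are not treated. Nor is the coverage error of confidence intervals, which was a main criterion in the simulations of CMMA.

## Appendix

Write $\xi_N=O_*(a_N)$ if $\xi_N/a_N$ is bounded in every $L^r$, and $\xi_N=o_*(a_N)$ if it tends to zero in every $L^r$. Unless stated otherwise, $s=0$. Events of probability $O(N^{-r})$ for all $r$ are called negligible. They are discarded, since all the variables concerned have polynomially bounded moments.

We use four published facts on rejective sampling from $N$ units. The design is a Poisson design with parameters $p_i$, $\sum p_i=n$, conditioned on having size $n$.

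* **F1.** The $D_i$ are negatively associated (Joag-Dev and Proschan, 1983). So Hoeffding's inequality applies to their sums, and a set $I$ is missed with probability at most $\prod_{i\in I}(1-\pi_i)$.
* **F2.** If a sum of independent Bernoulli variables has an integer mean, that mean is a mode (Darroch, 1964).
* **F3.** An elementary symmetric polynomial has no zero at which all variables have positive real part (Choe, Oxley, Sokal and Wagner, 2004).
* **F4.** Suppose $d_N=\sum p_i(1-p_i)\to\infty$. Then $p_i=\pi_i\{1+O(d_N^{-1})\}$ and, uniformly over sets $I$ of a fixed size,
$$E\prod_{i\in I}D_i=\prod_{i\in I}\pi_i\,\Big\{1-d_N^{-1}\sum_{i<j\in I}(1-\pi_i)(1-\pi_j)+O(d_N^{-2})\Big\}$$
(Boistard, Lopuhaä and Ruiz-Gazen, 2012, Theorem 1 and (2.11)).

If all $\pi_i\in[\varepsilon,1-\varepsilon]$, then $d_N\asymp N$. Indeed, by F2 and Chebyshev's inequality the conditioning event has probability at least $C^{-1}(1+d_N)^{-1/2}$. Therefore $\sum\pi_i(1-\pi_i)\le E\sum(D_i-p_i)^2\le Cd_N(1+d_N)^{1/2}$. So $d_N\to\infty$, and F4 gives the claim.

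**Lemma 1.** *For a rejective design and real numbers $|a_i|\le C_0$, let $V=N^{-1/2}\sum(D_i-\pi_i)a_i$.*

*(a) The $j$th cumulant of $V$ is at most $C^jj!\,N^{1-j/2}$ in absolute value. In particular $V=O_*(1)$.*

*Suppose further that all $\pi_i\in[\varepsilon,1-\varepsilon]$, and put $v_a=\min_\beta N^{-1}\sum\pi_i(1-\pi_i)(a_i-\beta)^2$.*

*(b) $\operatorname{Var}V=v_a+O(N^{-1})$. If $v_a$ is bounded away from zero, the Kolmogorov distance between the law of $V$ and $N(0,v_a)$ is $O(N^{-1/2})$.*

*(c) For $\varphi$ as in (M),*
$$E\varphi(V)=\gamma(v_a)+\tfrac16 N^{-1/2}\kappa\,E\varphi'''(\sqrt{v_a}Z)+O(N^{-1}),$$
*where $\kappa=\sqrt N\,EV^3$ is bounded. If the empirical law of the $(\pi_i,a_i)$ converges weakly, then $\kappa$ has a limit that depends only on the limiting law.*

**Proof of Lemma 1.** We use the zero-free method for cumulants; see Lebowitz, Pittel, Ruelle and Speer (2016). The generating polynomial of the design is an elementary symmetric polynomial in positively rescaled variables. By F3, $K(t)=\log Ee^{t\sqrt NV}$ is analytic for $|t|<1/C_0$, and $\operatorname{Re}K\le N$ there. The Borel–Carathéodory inequality gives $|K|\le2N$ on the disc of half that radius. Cauchy's estimates now prove (a).

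The variance in (b) follows from F4 for pairs. By (a), when $|t|/\sqrt N$ is small enough,
$$\log Ee^{itV}=-\tfrac12t^2\operatorname{Var}V+\tfrac16(it)^3\kappa N^{-1/2}+O(t^4/N).$$
Esseen's smoothing inequality gives the rest of (b). Fourier inversion, truncated at $|t|=N^{1/10}$, gives the expansion in (c) for Schwartz $\varphi$. For $\varphi(t)=t^2$ the expansion is (b).

Now let $t$ be real. Tilt the Poisson design by $\exp\sum(ta_i+\eta)D_i$, choosing $\eta$ so that the mean size remains $n$. By F2, size $n$ has probability at least $1/(N+1)$ before and after tilting. Hence
$$K(t)=\min_\eta\Big\{\sum_i\log(1-p_i+p_ie^{ta_i+\eta})-\eta n\Big\}-t\sum_i\pi_ia_i+O(\log N).$$
By F4, $K(t)/N$ converges to a function of the limiting law. The functions $K/N$ are uniformly bounded on a disc, so Vitali's theorem gives the convergence of $\kappa=K'''(0)/N$. ∎

In Lemmas 2–4, $u$ is either a pseudo-population from a donor scheme satisfying P1–P3, or the actual population, for which we put $M_i=1$. Let $\mathcal M$ be generated by the $X_i$, the $D_i$ and the allocations. Given $\mathcal M$, the records belonging to different donors are independent.

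**Lemma 2.** *Let $w(y,x)$ be bounded and Lipschitz in $x$, uniformly in $y$. Suppose that $w$ has two bounded derivatives in $y$, or that $w=1\{y\le t\}a(x)$. Then, uniformly in $t$,*
$$\sum_kw(y_k,x_k)=\sum_iM_iw(Y_i,X_i)+o_*(\sqrt N)=N\,Ew(Y,X)+O_*(\sqrt N).$$

**Proof of Lemma 2.** By P2, $x_k$ may be replaced by $X_{i(k)}$. Given $\mathcal M$, the noise changes each term by a bounded amount with mean $O(b^2)$ and second moment $O(b)$. For the mean, use the symmetry of $U_k$ together with the smoothness of $w$ or the Lipschitz continuity of $p(\cdot|x)$. Since $Nb^2=o(\sqrt N)$, Rosenthal's inequality over donors and P1 give the first equality.

By A1, $a_w(x)=E[w(Y,x)|X=x]$ is Lipschitz. Write the sum over $i$ as
$$\sum M_i\{w(Y_i,X_i)-a_w(X_i)\}+\sum(M_i-1)a_w(X_i)+\sum a_w(X_i).$$
Apply Rosenthal's inequality to the first and last sums, and P2 to the middle one. ∎

In particular, the empirical law of the records converges weakly in probability to the law of $(Y,X)$. The event that some $\pi_k\notin[\varepsilon,1-\varepsilon]$ is negligible, and outside it $N_u\asymp N$.

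**Lemma 3.** *In case (M), there are a constant $\kappa_\varphi$ and a Lipschitz function $a_0$, neither depending on the scheme, such that $\Psi_1=\Psi+a_0(x)$ satisfies*
$$\sqrt N\{T(u)-\gamma(\sigma^2)\}=\gamma'(\sigma^2)N^{-1/2}\Big\{\sum_iM_i\Psi_1(Y_i,X_i)-N\,E\Psi_1\Big\}+\kappa_\varphi+o_*(1).$$

**Proof of Lemma 3.** Fix $u$, put $m_u=\int h\,dF_u$, and define
$$(V_1,V_2)=\frac{\sqrt N}{N_u}\sum_k\frac{D_k-\pi_k}{\pi_k}\,\big(h(y_k)-m_u,\,1\big).$$
Here the $D_k$ are the indicators of a sample drawn from $u$. The Hájek mean equals $m_u+N^{-1/2}V_1/(1+N^{-1/2}V_2)$, and the denominator is at least $\varepsilon$. By Taylor's formula and Lemma 1(a),
$$T(u)=E\varphi(\nabla g^\top V_1)+N^{-1/2}E\big[\varphi'(\nabla g^\top V_1)\{\tfrac12V_1^\top\nabla^2g\,V_1-V_2\nabla g^\top V_1\}\big]+O(N^{-1}).$$
The derivatives of $g$ are taken at $m_u$, and the expectations refer to the design.

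By Lemma 1(a,b), $(V_1,V_2)$ is asymptotically normal with bounded moments. Its limiting covariance depends only on the limiting empirical law of the records. Apply Lemma 1(c) to the first expectation, and put
$$\sigma_u^2=\frac N{N_u^2}\min_\beta\sum_k(\pi_k^{-1}-1)\{\nabla g(m_u)^\top(h(y_k)-m_u)-\beta\pi_k\}^2.$$
It follows that $\sqrt N\{T(u)-\gamma(\sigma_u^2)\}$ is bounded and converges in probability to a constant $\kappa_\varphi$.

The quantity $\sigma^2_u$ is a $C^2$ function of $n/N$ and of finitely many averages $N^{-1}\sum_k\chi(y_k,x_k)$. The functions $\chi$ are $x^2$ and the products of an entry of $1,h,hh^\top$ with one of $x^{-1},1,x$. By Lemma 2 and Taylor's formula,
$$\sigma_u^2-\sigma^2=N^{-1}\sum_iM_i\Psi_1(Y_i,X_i)-E\Psi_1+o_*(N^{-1/2}),$$
where $\Psi_1$ is a fixed linear combination of the $\chi$.

To identify $\Psi_1$ up to a function of $x$, differentiate (1) with the law of $X$ held fixed. The minimizing $\beta$ contributes nothing. The direct term is $(\pi^{-1}-1)e^2$, and the dependence of $\psi$ on $m$ gives $\lambda^\top h$. Expanding $\gamma$ completes the proof. ∎

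In case (Q), let $C_u(y)=N_uF_u(y)$ and let $q_u$ be the $\alpha$-quantile of $u$. Define
$$\zeta_u=\sqrt N(q_u-q),\qquad W_u(t)=N^{-1/4}\{C_u(q+t/\sqrt N)-C_u(q)-\rho t\sqrt N\},$$
$$\Delta_u=W_u(\zeta_u+z)-W_u(\zeta_u).$$
Index $0$ denotes the actual population. Indices $1$ and $2$ denote two pseudo-populations, conditionally independent given the data in the unconditional approach and identical in the conditional one.

**Lemma 4.** *(a) We have $\Delta_u=O_*(1)$ and*
$$N^{1/4}\{T(u)-\Phi(\rho z/\sqrt v)\}=c\,\Delta_u+o_*(1),\tag{4}$$
$$\rho\zeta_u=-N^{-1/2}\sum_iM_i(1\{Y_i\le q\}-\alpha)+o_p(1).\tag{5}$$

*(b) Every subsequence has a further subsequence along which $(W_a,\zeta_a)_{a=0,1,2}$ converges in law, the processes locally uniformly. The limiting $W_a$ are two-sided Brownian motions, independent of $(\zeta_0,\zeta_1,\zeta_2)$. Increments of $W_a$ and $W_{a'}$ over intervals $I$ and $I'$ have covariance $\rho\,\omega_{aa'}|I\cap I'|$. Here $\omega_{00}=1$, and:*

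* *for a replication scheme, $\omega_{01}=1$, $\omega_{11}=\bar\mu$ and $\omega_{12}=\bar\nu$;*
* *for a smoothed scheme, $\omega_{01}=\bar\pi$ and $\omega_{11}=1$, and $\omega_{12}=\bar\pi$ in the unconditional approach.*

*(c) Along such a subsequence, with $A_{aa'}=E(|z|-|\zeta_a-\zeta_{a'}|)_+$ computed under the limit law,*
$$R_N(\widehat T,0)\to c^2\rho\,\{|z|+\omega_{12}A_{12}-2\omega_{01}A_{01}\}.\tag{6}$$

**Proof of Lemma 4.** *Local increments.* Fix an integer $j$ and consider increments of $W_u$ within $[j-|z|,j+1+|z|]$. Each record with donor $i$ has conditional density $p(q|X_i)+O(b+(1+|j|)/\sqrt N)$ on the corresponding window. By P2, the conditional means of the increments are therefore uniformly
$$O_*\big(N^{1/4}b+(1+|j|)N^{-1/4}\big).\tag{7}$$

After centring, the increment process is a sum of independent centred monotone processes, one for each donor. The envelope $H_i$ of the $i$th process is $N^{-1/4}$ times the number of its records in the window. Thus $H_i\le N^{-1/4}M_i$, and $P(H_i\neq0|\mathcal M)\le CM_iN^{-1/2}$ because the densities are bounded.

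Monotone processes are manageable in the sense of Pollard (1990). His maximal inequality (Section 7) bounds the $r$th moment of the supremum by $C_rE(\sum H_i^2)^{r/2}$. This is bounded, by Rosenthal's inequality and P1. Hence
$$\Big\|\sup_{j\le t\le j+1}|W_u(t+z)-W_u(t)|\Big\|_r\le C_r(1+|j|).\tag{8}$$

*Location of the window.* Let $F$ be the distribution function of $Y$. Lemma 2 gives $C_u(y)-\alpha N_u=N\{F(y)-\alpha\}+O_*(\sqrt N)$, uniformly in $y$. Since $\rho>0$, there is $c_0>0$ such that $P(|\zeta_u|>j)\le C_rj^{-r}$ for all $r$ and $1\le j\le c_0\sqrt N$. Larger values of $|\zeta_u|$ form a negligible event. Splitting according to $\lfloor\zeta_u\rfloor$, and using (8) and the Cauchy–Schwarz inequality, we get $\Delta_u=O_*(1)$.

Almost surely, ties occur only among records of the same donor. So, by P1,
$$0\le C_u(q_u)-\alpha N_u\le\max_iM_i=o_*(N^{1/4}).\tag{9}$$
The middle term equals $C_u(q)-\alpha N_u+\rho\zeta_u\sqrt N+N^{1/4}W_u(\zeta_u)$. Since $W_u(\zeta_u)=O_p(1)$, Lemma 2 gives (5).

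*Expansion of the target.* Put $y_z=q_u+z/\sqrt N$. The Hájek quantile is at most $y_z$ exactly when $\sum_kD_k\pi_k^{-1}(1\{y_k\le y_z\}-\alpha)\ge0$. By (9), the design mean of this sum is
$$C_u(y_z)-\alpha N_u=\sqrt N\{\rho z+N^{-1/4}\Delta_u+o_*(N^{-1/4})\}.$$
By Lemma 1(b), its design variance is $Nv_u(y_z)+O(1)$, where
$$v_u(y)=\min_\beta N^{-1}\sum_k(\pi_k^{-1}-1)(1\{y_k\le y\}-\alpha-\beta\pi_k)^2.$$
Lemma 2 gives $v_u(q)=v+O_*(N^{-1/2})$. Also,
$$|v_u(y_z)-v_u(q)|\le C|C_u(y_z)-C_u(q)|/N=O_*(N^{-1/2}).$$
The normal approximation in Lemma 1(b) and Taylor's formula now prove (4).

*Joint convergence.* Condition on $\mathcal M$. Let $I$ and $I'$ be windows of length $O(N^{-1/2})$ at distance $O(N^{-1/2})$ from $q$. Take two records of donor $i$, possibly in different populations, and consider the probability that they fall in $I$ and $I'$ respectively.

* If they are the same record, or both are exact copies of $Y_i$, it is $p(q|X_i)|I\cap I'|+o(N^{-1/2})$.
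* Otherwise it is $O(|I||I'|/b)=o(N^{-1/2})$.

Counting pairs of the first kind, and using P2, P3 and Lemma 1(a), gives the coefficients $\omega_{aa'}$.

The conditionally centred sums in (5) have convergent covariances, by P2 and P3. Their covariances with increments of the $W_a$ are $O_p(N^{-1/4})$. The Lindeberg condition holds by P1, for these sums and for the envelopes $H_i$. The functional central limit theorem for manageable arrays (Pollard, 1990, Theorem 10.6) therefore gives a joint Gaussian limit that does not depend on $\mathcal M$. The conditional means of the $W_a$ vanish by (7). Those of the sums in (5) are $\mathcal M$-measurable and tight, so they converge along subsequences, independently of the Gaussian limit. This proves (b).

*Risk.* Given the actual population and the sample, $(\widehat T-T_N)^2$ is the conditional mean of $\{T(u_1)-T_N\}\{T(u_2)-T_N\}$ in the unconditional approach. In the conditional approach it equals that product. By (4),
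$$R_N(\widehat T,0)=c^2E[(\Delta_1-\Delta_0)(\Delta_2-\Delta_0)]+o(1).\tag{10}$$
The $\Delta_a$ converge jointly by continuous mapping, and their moments converge by (a). In the limit $E\Delta_a\Delta_{a'}=\rho\,\omega_{aa'}A_{aa'}$, which proves (6). ∎

**Lemma 5.** *The Pólya scheme satisfies P1–P3, with $\mu=2/\pi-1$ and, in the unconditional approach, $\nu=1/\pi$. Moreover $|\sum_i(M_i-1)a(X_i)|\le C\ell\|a\|_{\rm Lip}$, outside a negligible event.*

**Proof of Lemma 5.** Let group $G$ have $N_G$ units, of which $n_G$ are sampled. By F1, outside a negligible event, $|n_G-\sum_{i\in G}\pi_i|\le\ell^{2/3}$ for every $G$.

The widths of the groups in $x$ add up to at most $x_+-x_-$. Hence $\sum_k|X_k-X_{i(k)}|\le2\ell(x_+-x_-)$. Since $\sum_i(M_i-1)a(X_i)=\sum_k\{a(X_{i(k)})-a(X_k)\}$, this proves the last assertion and P2.

Given the sample, the counts in $G$ are uniform over the compositions of $N_G$ into $n_G$ positive parts. Therefore
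$$P(M_i>j)\le\Big(1-\frac{n_G-1}{N_G-1}\Big)^j,\qquad EM_i=\frac{N_G}{n_G},\qquad EM_i^2=\frac{N_G(2N_G-n_G+1)}{n_G(n_G+1)}.$$
The first relation gives P1. The other two show that the conditional means of the averages in P3 converge to the stated limits. The groups are conditionally independent, so the conditional variances are $O(\ell/N)$. ∎

**Proof of Proposition 1.** Fix a nonzero $s\in\bigcup_L\mathcal S_L$. Consider the scores $ts$, with $t$ uniform on $[-H,H]$. They all lie in one set $\mathcal S_L$, so it suffices to bound the Bayes risk.

Let $u_0$ be the actual population. Let $u_0'$ be drawn from the posterior distribution of the population, independently of $u_0$ given the data. The Bayes risk of any estimator is at least
$$r_N^2\,E\operatorname{Var}(T_N\mid\text{data})=\tfrac12r_N^2\,E\{T(u_0)-T(u_0')\}^2.\tag{11}$$

Let $Q$ be the law of this pair when $t=0$ is known. Under $Q$ the two populations share the frame and the sampled values, and their unsampled values are conditionally independent. The law in (11) has $Q$-density $\Lambda\Lambda'/\Lambda_D$. Here $\Lambda$, $\Lambda'$ and $\Lambda_D$ are the prior averages of $\prod\{1+tN^{-1/2}s(Y_i,X_i)\}$, the product being taken over $u_0$, $u'_0$ and the sample respectively.

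Put $w=\Psi-E(\Psi|X)$ in case (M), and $w=1\{Y\le q\}-F(q|X)$ in case (Q). Let $S$ be $N^{-1/2}$ times the sum of $s$ over the sample. Let $(S_0,V)$ and $(S_0',V')$ be $N^{-1/2}$ times the sums of $(s,w)$ over the unsampled units of the two populations. Under $Q$ these three blocks converge to independent centred Gaussian limits, with
$$\operatorname{Var}S=I_1=E\pi s^2,\qquad \operatorname{Var}S_0=I_0=E(1-\pi)s^2,$$
$$\operatorname{Var}V=E(1-\pi)w^2,\qquad \operatorname{Cov}(S_0,V)=c_s=E(1-\pi)sw.$$
Uniformly in $|t|\le H$, the log likelihood ratios for $u_0$ and for the sample equal
$$t(S+S_0)-\tfrac12t^2(I_1+I_0)+o_p(1)\qquad\text{and}\qquad tS-\tfrac12t^2I_1+o_p(1),$$
and similarly for $u_0'$. So the density $\Lambda\Lambda'/\Lambda_D$ converges jointly with these sums.

The limiting density describes the following experiment. Draw $t$ from the prior, then $S\sim N(tI_1,I_1)$, and then $t'$ from the posterior given $S$. Given these, $V$ and $V'$ are independent and normal, with means $tc_s$ and $t'c_s$ and variance $E(1-\pi)w^2$.

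As $H\to\infty$, the posterior approaches $N(S/I_1,1/I_1)$ in total variation, in probability. Hence $V-V'$ converges in law to $N(0,2v_s)$, where
$$v_s=E(1-\pi)w^2+c_s^2/I_1 .$$
By A1, conditionally centred bounded Lipschitz functions are dense among the conditionally centred $L^2$ functions. Letting $s$ approach $(\pi^{-1}-1)w$ gives
$$\sup_sv_s=E(1-\pi)w^2+E[(1-\pi)^2w^2/\pi]=E[(\pi^{-1}-1)w^2].\tag{12}$$

In case (M), Lemma 3 gives $\sqrt N\{T(u_0)-T(u'_0)\}=\gamma'(\sigma^2)(V-V')+o_p(1)$ under $Q$. Apply Fatou's lemma to (11), first as $N\to\infty$ and then as $H\to\infty$. This gives the lower bound $\gamma'(\sigma^2)^2v_s$, and (12) gives $B_M$.

In case (Q), the proof of Lemma 4(b) applies under $Q$ to the pair $(u_0,u_0')$. The two populations share exactly the sampled values, so the cross coefficient is $\bar\pi$. The limiting Brownian motions are independent of the locations and of $(S,S_0,S_0')$, and hence of the limiting density. By (5), $\rho(\zeta_0'-\zeta_0)=V-V'+o_p(1)$. By (4) and Fatou's lemma, the lower limit of (11) is at least
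$$c^2\rho\,\big\{|z|-\bar\pi\,E(|z|-|V-V'|/\rho)_+\big\},\tag{13}$$
with the expectation taken in the limiting experiment. Let $H\to\infty$ and use (12), whose right side is $\rho^2\tau^2$. This gives $B_Q$.

Finally, if $t=0$ is known the density is $1$, and (13) is at least $c^2\rho(1-\bar\pi)|z|$. ∎

**Proof of Proposition 2.** Take any sequence $s_N\in\mathcal S_L$. Its likelihood ratio with respect to $s=0$ has second moment at most $e^{L^2}$. So $O_*$ and $o_*$ bounds remain valid under $s_N$.

*Case (M).* Let $\bar M_i=E(M_i|X_1,\dots,X_N,D_1,\dots,D_N)$ in the unconditional approach, and $\bar M_i=M_i$ in the conditional one. Put $w=\Psi-E(\Psi|X)$ and $a_1(x)=E(\Psi_1|X=x)$. For any scheme satisfying P1–P3, Lemma 3 gives
$$\sqrt N(\widehat T-T_N)=\frac{\gamma'(\sigma^2)}{\sqrt N}\Big\{\sum_i(\bar M_i-1)w(Y_i,X_i)+\sum_i(\bar M_i-1)a_1(X_i)\Big\}+o_*(1).\tag{14}$$

For the Pólya scheme, the second sum is $o_*(\sqrt N)$ by Lemma 5. Under $s_N$ and given $\mathcal M$, the first sum divided by $\sqrt N$ has mean
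$$N^{-1}\sum(\bar M_i-1)E(ws_N|X_i),$$
which is $o_*(1)$ by P2. Its conditional variance is
$$N^{-1}\sum(\bar M_i-1)^2\{\operatorname{Var}(\Psi|X_i)+o(1)\}.$$
By P1–P3, the expectation of this variance tends to $E[(\nu-1)\operatorname{Var}(\Psi|X)]$. Lemma 5 gives the limit $B_M$ in the unconditional approach, and $2B_M$ in the conditional one.

*Case (Q).* First let $s=0$. By Lemma 5, the conditional means in (5) cancel in the differences $\zeta_a-\zeta_{a'}$. With $w=1\{Y\le q\}-F(q|X)$, the limits of $\zeta_1-\zeta_0$ and, in the unconditional approach, of $\zeta_1-\zeta_2$ are centred normal. Their variances are
$$\rho^{-2}E[(\mu-1)w^2]=2\tau^2\qquad\text{and}\qquad2\rho^{-2}E[(\mu-\nu)w^2]=2\tau^2 .$$
Thus $A_{01}=A_{12}=A$ and $\omega_{01}=\omega_{12}=\bar\pi$, and (6) equals $B_Q$. In the conditional approach $\omega_{12}A_{12}=|z|$, and (6) equals $2B_Q$.

For general $s_N$, pass to a subsequence along which $Es_N^2$ and $Ews_N$ converge. Add $N^{-1/2}\sum s_N(Y_i,X_i)$ to the joint limit in Lemma 4(b). It is asymptotically uncorrelated with the $W_a$. By P2, it has the same limiting covariance with each $\zeta_a$.

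By Le Cam's third lemma, the only effect of $s_N$ is to translate the three $\zeta_a$ by a common constant. Identity (10) still holds, and (6) depends only on the differences of the $\zeta_a$. The limit is therefore unchanged. ∎

**Proof of Proposition 3.** Since $\bar M_i=0$ when $D_i=0$,
$$\bar M_i^2\ge2\bar M_i/\pi(X_i)-D_i/\pi(X_i)^2.$$
Multiply by a nonnegative Lipschitz $a(X_i)$, average and take expectations. By P1–P3 this gives $E\nu a\ge E(a/\pi)$, so $\nu\ge1/\pi$. The two sums in (14) are orthogonal when $s=0$, and (i) follows.

For (ii), take a subsequence that attains the lower limit and along which Lemma 4(b) holds. Put $w=1\{Y\le q\}-F(q|X)$ and
$$\eta=\frac1{\rho\sqrt N}\sum_i\Big(\frac{D_i}{\pi(X_i)}-1\Big)w(Y_i,X_i),\qquad \xi_a=\zeta_a-\zeta_0+\eta\quad(a=1,2).$$
By (5), the conditionally centred part of $\xi_a$ is, up to $o_p(1)$,
$$-\frac1{\rho\sqrt N}\sum_i\Big(M_i^{(a)}-\frac{D_i}{\pi(X_i)}\Big)w(Y_i,X_i).$$
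Its conditional covariance with $\eta$ equals
$$-\frac1{\rho^2N}\sum_i\Big(M_i^{(a)}-\frac{D_i}{\pi(X_i)}\Big)\Big(\frac1{\pi(X_i)}-1\Big)E(w^2|X_i).$$
This tends to zero by P2 and Lemma 1(a). In the limit, therefore, $\eta\sim N(0,\tau^2)$ is independent of $(\xi_1,\xi_2)$.

Under the limit law, define
$$K_0(t)=P(0<t-\eta\le|z|),\qquad K_1(t)=P(0<t-\xi_1\le|z|).$$
Then $\int K_0=\int K_1=|z|$, $\int K_0^2=A$ and $A_{01}=\int K_0K_1$.

We also have $A_{12}\ge\int K_1^2$. For finite $N$, the corresponding inequality is Jensen's, because $\xi_1$ and $\xi_2$ are conditionally i.i.d. or equal. Both sides are expectations of the bounded continuous function $(|z|-|\cdot|)_+$ of a difference, so the inequality passes to the limit.

The expression in braces in (6) is therefore at least
$$|z|+\int(\bar\nu K_1^2-2K_0K_1)=|z|-\frac A{\bar\nu}+\bar\nu\int\Big(K_1-\frac{K_0}{\bar\nu}\Big)^2 .$$
By Jensen's inequality, $\bar\nu\ge1/\bar\pi>1$. Hence $A/\bar\nu\le\bar\pi A$. The last integral is positive, because $K_1$ and $K_0/\bar\nu$ have different integrals. This proves (ii).

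In the conditional approach, (6) equals $c^2\rho\{(\bar\mu+1)|z|-2A_{01}\}$, with $0\le A_{01}\le|z|$. Since $B_Q<c^2\rho|z|$, (iii) follows. ∎

**Proof of Proposition 4.** By Lemma 1(a), $\sum(D_i/\pi_i-1)a(X_i)=O_*(\sqrt N)$, and $w_i\pi_i=1+O_*(N^{-1/2})$.

*HT, CPP and MUL.* Given the sample, the mean of $M_i$ is $D_i/\pi_i$ or $D_iw_i$. The centred sum $\sum(M_i-EM_i)a(X_i)$ is $O_*(\sqrt N)$. This follows from independence for HT and MUL, and from Lemma 1(a) for CPP. The counts are bounded or binomial with bounded means. Hence P1 and P2 hold.

For a sampled unit, the conditional variance of $M_i$ is $\delta(1-\delta)+o_p(1)$ for HT and CPP, and $\pi^{-1}+o_p(1)$ for MUL. The averages in P3 concentrate around their conditional means. For HT and CPP they are linear in each vector of rounding indicators, and for MUL one applies the Efron–Stein inequality to the $N$ draws. Since a fraction $\pi$ of the units is sampled, $\nu=1/\pi$, and $\mu$ is $1/\pi$ plus $\pi$ times the limiting variance.

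*DCal.* Outside a negligible event, the CPP counts are at least $2$. Without the inequality constraints, the projection adds $t(X_i-\bar X_D)$ to each count, where $\bar X_D$ is the sample mean of the $X_i$. Here $t=O_*(N^{-1/2})$, by P2 for CPP and because $\operatorname{Var}X>0$. So the inequality constraints are inactive.

After rounding, the counts differ from the CPP counts by bounded amounts, at $O_p(\sqrt N)$ units. Lemma 1(a) controls the rounding error in P2. Thus P1–P3 hold with the same $\mu$ and $\nu$ as for CPP.

*HD.* Order the units by $X$. By F1, runs of unsampled units have geometrically bounded lengths, which gives P1. The sum $\sum_k|X_k-X_{i(k)}|$ is at most $x_+-x_-$ times the longest run. This gives P2, as in Lemma 5.

Except with probability $O((1-\varepsilon)^j)$, $M_i$ is determined by the indicators and spacings of the $j$ neighbours on each side of $i$. Consider one or two such neighbourhoods, at distinct interior points. The normalized spacings converge to independent exponential variables. By F4, the indicators converge to independent Bernoulli variables. So the first two moments of the average in P3 can be computed from independent Poisson processes of sampled and unsampled units, with rates $\pi$ and $1-\pi$. Its variance tends to zero.

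In this limit, the cell of a sampled unit has length $\Gamma/(2\pi)$, where $\Gamma$ is a sum of two standard exponential variables. Given $\Gamma$, the variable $M_i-1$ is Poisson with mean $(1-\pi)\Gamma/(2\pi)$. Therefore
$$\mu=\pi\Big\{1+\frac{3(1-\pi)}\pi+\frac{3(1-\pi)^2}{2\pi^2}\Big\}=1+\frac{(1-\pi)(3+\pi)}{2\pi}.$$
The scheme is deterministic given the sample, so $\nu=\mu$. ∎
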